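\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eps}{\varepsilon}

\title{Nested expectations without inner conditional sampling: quasi-polynomial sample complexity for Lipschitz models with Gaussian inputs and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many joint samples of $(X,Y)$ are needed to estimate a nested expectation $\E f(\E[X\mid Y])$ with Lipschitz $f$, such as the expected value of sample information. Hironaka and Goda asked whether the exponential dependence on the dimension $K$ of $Y$ can be avoided. We show that it can when $Y=\Phi(\theta)+Z$, where $\theta\in\R^n$ and $Z\in\R^K$ are standard Gaussian, $\Phi$ is an unknown $L$-Lipschitz map with $L\ge1$, and $(X,\theta)$ is independent of $Z$. For bounded $X$ of fixed dimension, $(2n)^{O(L^2\log^3(3KL/\eps))}$ samples give root mean squared error $\eps$. No sparsity, low intrinsic dimension or regularity of $X$ as a function of $\theta$ is assumed. The same number of samples suffices to learn the law of $Y$ in total variation. Conversely, for $n=K$, a sufficiently large constant $L$ and fixed small accuracy, $K^{\Omega(\log K)}$ samples are necessary for a problem with two decisions. For that problem and general $L$, the logarithm of the sample complexity is $\min\{L^2,K\}$ up to logarithmic factors. The results concern sample size only; no efficient implementation of the estimator is claimed.
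\end{abstract}

\noindent{\small\textbf{Keywords:} nested expectations, curse of dimensionality, value of information analysis, Poincar\'e inequality, metric entropy}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 65Y20, 62G07, 90B50}

\section{Introduction}\label{sec:intro}

\subsection{Overview}
The value of a planned experiment is an average, over its possible outcomes $Y$, of a nonlinear function of a posterior mean. Simulating parameters and outcomes together is usually straightforward, while simulating from the posterior is not. One would therefore like to compute such a \emph{nested expectation} from joint samples alone. Hironaka and Goda \cite{HG} constructed a sparse grid estimator for this purpose and bounded its mean squared error (MSE) by $O(N^{-1/K}(\log N)^2)$, where $N$ is the sample size and $K$ is the dimension of $Y$. They left two questions open. First, their theorem excludes the maximum function, which defines the expected value of sample information (EVSI). Second, their bound calls for exponentially many samples in $K$. Noting that other methods without conditional sampling share this feature, they asked whether the curse of dimensionality can be overcome.

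In this paper we treat both issues, with a different estimator, in a standard observation model of Bayesian experimental design:
\begin{equation}\label{eq:model}
Y=\Phi(\theta)+Z,\qquad \theta\sim \mathrm N(0,\mathrm{Id}_n),\quad Z\sim \mathrm N(0,\mathrm{Id}_K).
\end{equation}
The forward model $\Phi$ is unknown and is only assumed to be $L$-Lipschitz. Both $n$ and $K$ may be large, and the net benefits may be arbitrary bounded functions of $\theta$. The method of Section~\ref{sec:method} is shown in Section~\ref{sec:theory} to need only a quasi-polynomial number of samples for fixed $L$. Section~\ref{sec:lower} shows that no estimator can manage with polynomially many. In particular, for $n=K$, two decisions, accuracy $1/20$ and any sufficiently large fixed $L$, the optimal sample size $N^*$ satisfies
\[
\exp\bigl(cL^2\log^2K\bigr)\le N^*\le \exp\bigl(CL^2\log^4K\bigr)
\]
for all large $K$. Up to logarithms, the quantity in the exponent is thus the signal-to-noise ratio $L^2$ in a single direction.

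This does not come from any hidden low dimensionality. Already for $\Phi(\theta)=L\theta$ the observation carries $\frac K2\log(1+L^2)$ nats of information, and exponentially many samples are needed before two of them are close. Rather, we prove that the law of $Y$ is determined, up to a small error in total variation, by the mixed moments of $\theta$ and $\Phi(\theta)$ of polylogarithmic degree.

\subsection{Related Works}
When conditional sampling is available, multilevel Monte Carlo methods give rates that do not deteriorate with $K$ \cite{GG}. Without it, the main approaches are stratification \cite{HG0,HG}, kernel smoothing \cite{HJL} and regression \cite{SOBB}. The rates for the first two have $K$ in the exponent. Regression does better when the conditional mean is additive or is smooth enough relative to $K$ \cite{WWZ,LDWZ}. For linear conditional means and suitable known outer laws, even about $\sqrt K$ samples can suffice \cite{KVB,Lee}. We impose no such structure on the conditional mean.

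The closest results concern Gaussian convolutions. Goldfeld et al.\ \cite{GGNP} showed that the smoothed empirical measure of a sub-Gaussian signal converges in total variation at the rate $e^{O(K)}N^{-1/2}$. They also showed that exponentially many samples are necessary to estimate the entropy of the convolution when the signal has an arbitrary law on a cube. Noisy generative models like \eqref{eq:model} are studied in \cite{CKKL}, with rates governed by smoothness and intrinsic dimension. Gatmiry, Kelner and Lee \cite{GKL} obtained quasi-polynomial bounds, including on running time, when the signal is supported on polynomially many balls of constant radius. They use piecewise polynomial approximation of posterior means, as does \cite{CKS}. Our proof shares that idea, but in our setting exponentially many balls may be needed. We are not aware of an earlier subexponential bound for general Lipschitz $\Phi$.

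Several other ingredients are borrowed. Conditioning on a noisy copy of the parameter is the idea behind stochastic localization \cite{Eldan}. The comparison of polynomial estimators with the posterior mean is studied in \cite{SW}. Subtracting a polynomial and iterating a Poincar\'e inequality goes back at least to the Bramble--Hilbert lemma \cite{BH}. We also use the relation between mutual information and estimation error \cite{GSV}, and Yatracos' minimum distance estimator \cite{Yat}.

\subsection{Problem Setting}
Let $n,J,K$ be positive integers and let $L\ge1$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. Let $\mathcal P(n,J,K,L)$ be the set of laws of $(X,Y)$ that can be realized as follows:
\begin{enumerate}
\item $Y$ is given by \eqref{eq:model} for a map $\Phi:\R^n\to\R^K$ with $\|\Phi(x)-\Phi(x')\|\le L\|x-x'\|$;
\item $X$ takes values in $[0,1]^J$, and $(X,\theta)$ is independent of $Z$.
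\end{enumerate}
For a $1$-Lipschitz function $f:\R^J\to\R$, the target is
\[
I=\E f\bigl(\E[X\mid Y]\bigr).
\]
An estimator knows $n,J,K,L$ and $f$, receives $N$ i.i.d.\ copies of $(X,Y)$, and may be randomized. It does not know $\Phi$ and does not see $\theta$. We denote by $N^*(\eps)$ the smallest $N\ge1$ for which some estimator has MSE at most $\eps^2$ throughout $\mathcal P(n,J,K,L)$.

In value of information analysis, $X_j$ is the net benefit of decision $j$ and $f(x)=\max_jx_j$. The EVSI is $I-\max_j\E X_j$, and its second term is estimated by sample means. Gaussian noise with a known nonsingular covariance is reduced to \eqref{eq:model} by whitening. A prior that is a Lipschitz image of a Gaussian law is absorbed into $\Phi$. For instance, the wound dressing trial in \cite[Problem~2]{HG} has the form \eqref{eq:model} with affine $\Phi$; its unbounded net benefits are covered by Remark~\ref{rem:ext}.

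Our assumptions and those of \cite{HG} are not nested. That paper allows any outer law but requires smoothness of $f$ and of the inner conditional law. We restrict how $Y$ is generated and drop both smoothness requirements.

\section{Proposed Method}\label{sec:method}

Throughout, $c,C,C_1,\dots$ and the constants in $O(\cdot)$ are positive and absolute, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. For $\eps\in(0,1)$, put
\begin{equation}\label{eq:par}
R=\frac{100JKL}{\eps},\qquad d=\lceil3\log_2R\rceil,\qquad D=\lceil C_*L^2d^3\rceil,
\end{equation}
where $C_*$ is an absolute constant fixed in Lemma~\ref{lem:global}.

By a \emph{model} $\mathsf m$ we mean an $L$-Lipschitz map $\Phi$ with $\|\E\Phi(\theta)\|\le R$, together with a joint law of $\theta\sim\mathrm N(0,\mathrm{Id}_n)$ and a label $V\in\{0,\dots,J\}$. We write $S=\Phi(\theta)$, and let $Q_{\mathsf m}$ be the law of $(V,S+Z)$, where $Z$ is independent of $(V,\theta)$. With $H_\beta$ denoting the orthonormal multivariate Hermite polynomials, define
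\[
c_{\mathsf m}(v,\alpha,\beta)=\E\bigl[\one\{V=v\}\,S^\alpha H_\beta(\theta)\bigr]
\]
for multi-indices $\alpha,\beta$. The entries with $|\alpha|\le2d$ and $|\beta|\le D$ form the \emph{moment vector} $\mathbf c(\mathsf m)\in\R^T$, where
\[
T=(J+1)\binom{K+2d}{K}\binom{n+D}{n}.
\]
Finally, for a law $Q$ of a pair $(V,Y)$, set
\[
g_Q(y)=\bigl(J\,Q(V=j\mid Y=y)\bigr)_{1\le j\le J},\qquad I(Q)=\E_Qf(g_Q(Y)).
\]

\begin{algorithm}\label{alg}
Let $(X^{(i)},Y^{(i)})$, $1\le i\le N$, be i.i.d.\ joint samples.
\begin{enumerate}
\item Before seeing the data, fix a maximal family of models whose moment vectors are more than $e^{-C_*d^2}$ apart. Let $Q_1,\dots,Q_M$ be the corresponding laws and $q_1,\dots,q_M$ their densities. Let $\mathcal A$ consist of the sets $\{q_a>q_b\}$, $1\le a,b\le M$.
\item For $2\le i\le N$, independently draw a label $V^{(i)}$ that equals $j\in\{1,\dots,J\}$ with probability $X^{(i)}_j/J$, and equals $0$ otherwise. Let $P_N$ be the empirical law of the pairs $(V^{(i)},Y^{(i)}-Y^{(1)})$.
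\item Choose $\hat Q\in\{Q_1,\dots,Q_M\}$ to minimize $\max_{A\in\mathcal A}|\hat Q(A)-P_N(A)|$, and return $\hat I=I(\hat Q)$.
\end{enumerate}
\end{algorithm}

The labels satisfy $J\,\PP(V=j\mid Y)=\E[X_j\mid Y]$, and translating $Y$ does not affect $I$. Hence $I=I(Q)$, where $Q$ denotes the law of $(V^{(2)},Y^{(2)}-Y^{(1)})$ conditional on $Y^{(1)}$. The last step needs a sample size proportional to $\log M$, and we shall see that $\log M=O(Td^2)$.

The moments are never estimated, since $\theta$ is not observed. They only index the candidates. The method therefore rests on showing that models with close moment vectors have close laws. To do this, we reveal a slightly noisy copy $W$ of $\theta$ in the analysis. Given $W$, the signal $S$ fluctuates little in each direction, although its total variance may still be large. In that situation all posterior means are close to polynomials of degree less than $d$, so the conditional law of $(V,Y)$ is determined by conditional moments of degree $2d$. As functions of $W$, those moments have geometrically decaying Hermite expansions, which can be cut at degree $D$.

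\begin{remark}\label{rem:cost}
As in \cite{HG}, cost is measured by the number of joint samples. Unlike the sorting in that paper, however, the post-processing here is not cheap. Step~1 is specified nonconstructively, and $M$ is very large. We make no claim about running time.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, $L\ge1$ and $\ell=\log(3JKL/\eps)$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:N}
N\ge\frac{CJ^3\ell^2}{\eps^2}\binom{K+\lceil C\ell\rceil}{K}\binom{n+\lceil CL^2\ell^3\rceil}{n},
\end{equation}
then for every law in $\mathcal P(n,J,K,L)$ and every $1$-Lipschitz $f$, Algorithm~\ref{alg} satisfies
\[
\E(\hat I-I)^2\le 36J^2\,\E\,\TV(\hat Q,Q)^2\le\eps^2 .
\]
In particular, $N^*(\eps)\le(2n)^{O(L^2\ell^3)}$.
\end{theorem}

\begin{remark}
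The bound $\binom{a+b}{a}\le(a+1)^b$ gives the last assertion. The bound $\binom{a+b}{a}\le(b+1)^a$ shows that, for fixed $n,J,K,L$, the right-hand side of \eqref{eq:N} is $\eps^{-2}$ times a power of $\log(1/\eps)$. Thus the same estimator also attains the usual Monte Carlo rate up to logarithms.
\end{remark}

\begin{remark}\label{rem:ext}
Boundedness of $X$ may be replaced by $\E\|X\|^2\le1$. Replacing $X$ by $X\one\{\|X\|\le2/\eps\}$ changes $I$ by at most $\eps/2$. After rescaling to $[0,1]^J$, we apply the theorem with accuracy $\eps^2/8$. The sample size is still $(2n)^{O(L^2\ell^3)}$.

If $\|\E\Phi(\theta)\|\le R$, the theorem also holds when the outer variable is a known, possibly randomized, function of $\Phi(\theta)+Z$. One omits the centering and pushes the candidates forward, which cannot increase total variation distances. This covers censored data, probit outcomes and summary statistics.
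\end{remark}

We prepare three lemmas. A random vector $S$ is called \emph{$\delta$-Poincar\'e} if it has moments of all orders and
\[
\V h(S)\le\delta^2\,\E\|\nabla h(S)\|^2
\]
for every smooth $h$ with $\E h(S)^2<\infty$. By the Gaussian Poincar\'e inequality, a $\delta$-Lipschitz image of a standard Gaussian vector has this property. The first lemma is a dimension-free approximation result for posterior means.

\begin{lemma}\label{lem:poly}
Let $d\ge1$, and let $S\in\R^K$ be $\delta$-Poincar\'e with $16d\delta^2\le1$. Let $U$ be a real square-integrable random variable, and let $Z\sim\mathrm N(0,\mathrm{Id}_K)$ be independent of $(U,S)$. Put $Y=S+Z$. Then there is a polynomial $p$ of degree less than $d$ such that
\[
\E\bigl(\E[U\mid Y]-p(Y)\bigr)^2\le2\cdot4^{-d}\,\V U .
\]
\end{lemma}

\begin{proof}
We may assume that $\E U=0$ and $\E U^2=1$. For a function $u$ with $\E u(Y)^2<\infty$, write $\tilde u(s)=\E u(s+Z)$. We have $\E u(s_0+Z)^2<\infty$ for almost every value $s_0$ of $S$. For any such $s_0$, the formula
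\[
\tilde u(s)=\E\bigl[u(s_0+Z)e^{\langle s-s_0,Z\rangle-\|s-s_0\|^2/2}\bigr]
\]
shows that $\tilde u$ is smooth on $\R^K$, and that the Hermite coefficients of $u(s_0+\cdot)$ are $\partial^\alpha\tilde u(s_0)/\sqrt{\alpha!}$. Parseval's identity, averaged over $S$, gives for any two such functions
\begin{equation}\label{eq:parseval}
\E[u(Y)w(Y)]=\sum_{j\ge0}\frac1{j!}\,\E\bigl\langle\nabla^j\tilde u(S),\nabla^j\tilde w(S)\bigr\rangle .
\end{equation}
Let $g(Y)=\E[U\mid Y]$, and define nonnegative numbers $b_k$ by
\[
b_k^2=\sum_{j\ge k}\frac1{j!}\,\E\|\nabla^j\tilde g(S)\|^2 .
\]
Then $b_0^2=\E g(Y)^2\le1$. We show that $b_k\le2^{-k}$ for $k\le d$.

Fix $1\le k\le d$. There is a polynomial $p_k$ of degree less than $k$ with
\[
\E\,\partial^\alpha\tilde p_k(S)=\E\,\partial^\alpha\tilde g(S)\qquad(|\alpha|<k),
\]
because this linear system for its coefficients is triangular with diagonal entries $\alpha!$. Put $r=g-p_k$ and $a_j=(\E\|\nabla^j\tilde r(S)\|^2/j!)^{1/2}$. For $j\ge k$ we have $\nabla^j\tilde r=\nabla^j\tilde g$, so $a_k\le b_k$. For $j<k$, every entry of $\nabla^j\tilde r(S)$ has mean zero. The Poincar\'e inequality, summed over the entries, gives $a_j\le\delta\sqrt{j+1}\,a_{j+1}\le a_{j+1}/4$. Therefore
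\begin{equation}\label{eq:aj}
a_j\le4^{j-k}b_k\qquad(0\le j<k).
\end{equation}

By the definition of $g$ and the independence of $Z$,
\[
\E[g(Y)r(Y)]=\E[U r(Y)]=\E[U\tilde r(S)]\le a_0 .
\]
Expand the left-hand side by \eqref{eq:parseval}. The terms with $j\ge k$ add up to $b_k^2$, and each term with $j<k$ is at most $b_ja_j$ in absolute value. With \eqref{eq:aj}, we obtain
\[
b_k^2\le a_0+\sum_{j<k}b_ja_j\le4^{-k}b_k\Bigl(1+\sum_{j<k}4^jb_j\Bigr).
\]
Hence $4^kb_k\le1+\sum_{j<k}4^jb_j$, and induction gives $4^kb_k\le2^k$.

Finally, take $k=d$. By \eqref{eq:parseval} and \eqref{eq:aj},
\[
\E\bigl(g(Y)-p_d(Y)\bigr)^2=b_d^2+\sum_{j<d}a_j^2\le\frac{16}{15}\,4^{-d}. \qedhere
\]
\end{proof}

For the rest of this section, $R,d,D$ are as in \eqref{eq:par}. Note that $J,K,L,R$ and $d$ are all at most $e^d$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1$ with the following property. For $i=0,1$, let $(V_i,S_i)\in\{0,\dots,J\}\times\R^K$ be independent of $Z$. Suppose that $S_i$ is $\delta$-Poincar\'e with $16d\delta^2\le1$, that $\|\E S_i\|\le R^2$, and that
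\begin{equation}\label{eq:match}
\bigl|\E[\one\{V_0=v\}S_0^\alpha]-\E[\one\{V_1=v\}S_1^\alpha]\bigr|\le e^{-C_1d^2}
\end{equation}
for all $v$ and all $|\alpha|\le2d$. Then the laws $P_i$ of $(V_i,S_i+Z)$ satisfy $\TV(P_0,P_1)\le R^{-2}$.
\end{lemma}

\begin{proof}
Fix $t\in[0,1]$. Let $U_i$ be either a fixed coordinate of $S_i$ or the indicator $\one\{V_i=v\}$, with the same choice for $i=0,1$. In both cases $\V U_i\le1$. Define
\[
\mathcal R_i(p)=\E\bigl(U_i-p(\sqrt t\,S_i+Z)\bigr)^2,
\]
and let $\mathcal R_i^*$ be its minimum over all measurable $p$. Lemma~\ref{lem:poly}, applied to $\sqrt t\,S_i$, gives polynomials $p_i$ of degree less than $d$ with
\begin{equation}\label{eq:nearopt}
\mathcal R_i(p_i)\le\mathcal R_i^*+2\cdot4^{-d}.
\end{equation}

\underline{One polynomial serves both laws:}
Let $|p|_1$ denote the sum of the absolute values of the monomial coefficients of $p$. By \eqref{eq:nearopt}, $\E p_i(\sqrt t\,S_i+Z)^2=O(R^4)$. Since $\E\|S_i\|^2\le R^4+K\le2R^4$, we have $\|S_i\|\le2R^2$ with probability at least $1/2$. So there is a point $s$ with $\|s\|\le2R^2$ and $\E p_i(s+Z)^2=O(R^4)$.

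It follows that $p_i(y)$ is a combination of at most $(K+1)^d$ polynomials $H_\alpha(y-s)$, with coefficients $O(R^2)$. We have $|H_\alpha|_1\le d^d$, and the translation multiplies this by at most $(1+2R^2)^d$. Thus $|p_i|_1\le e^{O(d^2)}$.

Now expand the square in $\mathcal R_j(p_i)$ and integrate out $Z$, whose moments of degree at most $2d$ are bounded by $(2d)^d$. This expresses $\mathcal R_j(p_i)$ as a linear combination of the moments of $(V_j,S_j)$ that occur in \eqref{eq:match}. The coefficients do not depend on $j$, and their absolute values sum to at most $e^{O(d^2)}$. For large $C_1$, we conclude that $|\mathcal R_0(p_i)-\mathcal R_1(p_i)|\le4^{-d}$ for $i=0,1$. Together with \eqref{eq:nearopt} and $\mathcal R_0^*\le\mathcal R_0(p_1)$, this yields
\begin{equation}\label{eq:transfer}
\mathcal R_1(p_0)\le\mathcal R_0^*+3\cdot4^{-d}\le\mathcal R_1(p_1)+4\cdot4^{-d}\le\mathcal R_1^*+6\cdot4^{-d}.
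\end{equation}

Let $\xi$ be an independent fair bit, and put $(U,V,S)=(U_\xi,V_\xi,S_\xi)$ and $Y_t=\sqrt t\,S+Z$. The best mean squared error for predicting $U$ from $(Y_t,\xi)$ is $(\mathcal R_0^*+\mathcal R_1^*)/2$. By \eqref{eq:nearopt} and \eqref{eq:transfer}, the predictor $p_0(Y_t)$, which does not use $\xi$, exceeds this by at most $4^{1-d}$. Hence
\begin{equation}\label{eq:gap}
\E\,\V(U\mid Y_t)-\E\,\V(U\mid Y_t,\xi)=\E\bigl(\E[U\mid Y_t,\xi]-\E[U\mid Y_t]\bigr)^2\le4^{1-d}.
\end{equation}

\underline{From prediction to total variation:}
Write $Y=S+Z$, and let $\MI$ denote mutual information. For every square-integrable $S$ independent of $Z$, the identity of Guo, Shamai and Verd\'u \cite{GSV} states that
\[
\MI(S;Y)=\frac12\int_0^1\E\bigl\|S-\E[S\mid Y_t]\bigr\|^2\,dt .
\]
Apply it both unconditionally and conditionally on $\xi$. As $\xi$ and $Y$ are independent given $S$, using \eqref{eq:gap} for the $K$ coordinates of $S$ gives
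\[
\MI(\xi;Y)=\MI(S;Y)-\MI(S;Y\mid\xi)\le2K\,4^{-d}.
\]
By Pinsker's inequality, $\TV(P_{\xi,Y},P_\xi\otimes P_Y)\le\sqrt K\,2^{-d}$, where $P_{\bullet}$ denotes the law of the indicated variables. Using \eqref{eq:gap} again, now with $t=1$ and $U=\one\{V=v\}$, we get
\begin{align*}
\tfrac12\TV(P_0,P_1)&=\TV(P_{\xi,V,Y},P_\xi\otimes P_{V,Y})\\
&\le\TV(P_{\xi,Y},P_\xi\otimes P_Y)+\frac12\sum_{v=0}^J\E\bigl|\PP(V=v\mid Y,\xi)-\PP(V=v\mid Y)\bigr|\\
&\le(\sqrt K+J+1)\,2^{-d}.
\end{align*}
The claim follows from $2(\sqrt K+J+1)\le R$ and $2^{-d}\le R^{-3}$.
\end{proof}

The third lemma removes the restriction to a small Poincar\'e constant.

\begin{lemma}\label{lem:global}
If the absolute constant $C_*$ is large enough, then any two models $\mathsf m_0,\mathsf m_1$ with $\|\mathbf c(\mathsf m_0)-\mathbf c(\mathsf m_1)\|\le e^{-C_*d^2}$ satisfy $\TV(Q_{\mathsf m_0},Q_{\mathsf m_1})\le1/R$. Moreover, the family in Algorithm~\ref{alg} is finite, with $\log M=O(Td^2)$.
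\end{lemma}

\begin{proof}
In any model, Gaussian concentration bounds the $L^{4d}$ norm of each coordinate of $S$ by $R+O(L\sqrt d)$. By H\"older's inequality, $\E(S^\alpha)^2\le e^{O(d^2)}$ for $|\alpha|\le2d$. There are at most $(J+1)(K+1)^{2d}$ pairs $(v,\alpha)$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{v}\sum_{|\alpha|\le2d}\ \sum_{\text{all }\beta}c_{\mathsf m}(v,\alpha,\beta)^2\le e^{C_2d^2},
\end{equation}
with $C_2$ independent of $C_*$. All moment vectors thus lie in a ball of radius $e^{C_2d^2}$ in $\R^T$. Comparing volumes gives $M\le(1+2e^{(C_2+C_*)d^2})^T$, which is the second assertion.

For the first assertion, let $\tau=1/(32dL^2)$. In each model introduce
\[
W=e^{-\tau}\theta+\sqrt{1-e^{-2\tau}}\,Z',
\]
where $Z'\sim\mathrm N(0,\mathrm{Id}_n)$ is independent of everything else. Then $W$ is standard Gaussian in both models. Given $W=w$, the parameter $\theta$ has law $\mathrm N(e^{-\tau}w,(1-e^{-2\tau})\mathrm{Id}_n)$. Hence $S$ is conditionally $\delta$-Poincar\'e with $\delta^2=2\tau L^2=1/(16d)$.

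Since $\E[H_\beta(W)\mid V,\theta]=e^{-\tau|\beta|}H_\beta(\theta)$, the conditional moments in model $\mathsf m_i$ are
\[
F^{i}_{v,\alpha}(W):=\E\bigl[\one\{V=v\}S^\alpha\mid W\bigr]=\sum_\beta e^{-\tau|\beta|}\,c_{\mathsf m_i}(v,\alpha,\beta)\,H_\beta(W).
\]
Split this sum at $|\beta|=D$. By \eqref{eq:bessel} and $2\tau D\ge C_*d^2/16$,
\[
\sum_v\sum_{|\alpha|\le2d}\E\bigl(F^0_{v,\alpha}(W)-F^1_{v,\alpha}(W)\bigr)^2\le e^{-2C_*d^2}+4e^{(C_2-C_*/16)d^2}\le R^{-2}e^{-2C_1d^2}
\]
for a sufficiently large $C_*$, which we now fix. By Markov's inequality, the two conditional laws given $W=w$ satisfy \eqref{eq:match} outside a set of $w$ of Gaussian measure at most $R^{-2}$.

Also $\E\|S\|^2\le R^2+KL^2\le2R^2$. So in each model $\|\E[S\mid W]\|\le R^2$, except with probability at most $2R^{-2}$. Lemma~\ref{lem:local} applies to the conditional laws at every remaining $w$. Integrating over $w$ gives $\TV(Q_{\mathsf m_0},Q_{\mathsf m_1})\le6R^{-2}\le1/R$.
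\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the two inequalities in turn.

\underline{A bound on the error in $I$:}
We may assume that $f(0)=0$. Let $q,\hat q$ be the marginal densities of the outer variable under $Q,\hat Q$. Put $g=g_Q$, $\hat g=g_{\hat Q}$ and $\eta=\TV(\hat Q,Q)$. Since $\|\hat g\|_1\le J$,
\[
\int\|g-\hat g\|_1\,q\le\int\|gq-\hat g\hat q\|_1+J\int|q-\hat q|\le4J\eta .
\]
As $f$ is $1$-Lipschitz and $|f(\hat g)|\le J$, it follows that
\[
|I-\hat I|\le\int\|g-\hat g\|_1\,q+J\int|q-\hat q|\le6J\eta .
\]

\underline{A bound on the total variation error:}
We have $\E\|Y^{(1)}-\E\Phi(\theta)\|^2\le K(L^2+1)\le2KL^2$. Hence, except with probability at most $2KL^2/R^2$, the translated map $\Phi-Y^{(1)}$ together with the label defines a model, and $Q$ is its law. Condition on such a value of $Y^{(1)}$. By maximality of the family and Lemma~\ref{lem:global}, some candidate $Q_a$ satisfies $\TV(Q_a,Q)\le1/R$.

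Let $\Delta=\max_{A\in\mathcal A}|P_N(A)-Q(A)|$. The total variation distance between two candidates is attained on $\mathcal A$. Therefore the choice of $\hat Q$ gives
\[
\TV(\hat Q,Q_a)\le2\max_{A\in\mathcal A}|Q_a(A)-P_N(A)|\le\frac2R+2\Delta,
\]
and so $\eta\le3/R+2\Delta$. Hoeffding's inequality gives $\PP(\Delta^2>u)\le2M^2e^{-2(N-1)u}$, whence $\E\Delta^2\le(1+\log(2M^2))/(2(N-1))$. On the exceptional event we use $\eta\le1$. Altogether,
\[
\E\eta^2\le\frac{18+2KL^2}{R^2}+\frac{4(1+\log(2M^2))}{N-1}\le\frac{\eps^2}{500J^2}+O\Bigl(\frac{Td^2}{N}\Bigr).
\]
Since $d=O(\ell)$, condition \eqref{eq:N} with a large $C$ makes this at most $\eps^2/(36J^2)$.
\end{proof}

Control in total variation also handles the other standard criterion of experimental design, the expected information gain $\MI(\theta;Y)$. This contrasts with the exponential lower bound of \cite{GGNP} for arbitrary signals.

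\begin{corollary}
In the model \eqref{eq:model} with unknown $L$-Lipschitz $\Phi$, $L\ge1$, the quantity $\MI(\theta;Y)$ can be estimated with MSE at most $\eps^2$ from $(2n)^{O(L^2\log^3(3KL/\eps))}$ samples of $Y$.
\end{corollary}

\begin{proof}
We have $\MI(\theta;Y)=h(Y)-h(Z)\in[0,KL]$, where $h$ is differential entropy. Let $\mu_0,\mu_1$ be two laws of the form \eqref{eq:model} at total variation distance $\eta$. We claim that $|h(\mu_0)-h(\mu_1)|=O(KL\sqrt\eta)$. This is clear unless $0<\eta\le1/2$.

In that case write $\mu_i=(1-\eta)\lambda+\eta\lambda_i$ with probability measures $\lambda,\lambda_0,\lambda_1$. Each $\mu_i$ has total variance at most $2KL^2$, so its mean is within $2L\sqrt K$ of the mean of $\lambda$. About the latter point, $\lambda_i$ therefore has second moment $O(KL^2/\eta)$. Its density is at most $1/\eta$. Thus $\log\eta\le h(\lambda_i)\le\frac K2\log(CL^2/\eta)$. Moreover, $h(\mu_i)-(1-\eta)h(\lambda)-\eta h(\lambda_i)$ lies between $0$ and the binary entropy of $\eta$. The difference of entropies is therefore $O(K\eta\log(2L/\eta))$, which proves the claim.

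Now apply Theorem~\ref{thm:main} with $J=1$, $X=0$ and accuracy $c(\eps/(KL))^2$, and return the information gain of the selected model.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We next test how far Theorem~\ref{thm:main} could be improved by any estimator. In this section $J=1$ and $f(x)=\max\{x,1-x\}$, corresponding to two decisions with net benefits $X$ and $1-X$. For $X\in\{0,1\}$, the value $I$ is the largest probability of guessing $X$ correctly from $Y$.

\subsection{Test Problems}
Let $G_p:\R^k\to\R^r$ be the random map with components $\langle T_j,x^{\otimes p}\rangle$, where the tensors $T_1,\dots,T_r$ have i.i.d.\ standard Gaussian entries. Its components are independent centered Gaussian fields with covariance $\langle x,x'\rangle^p$. Each problem below consists of a null and an alternative. Their random ingredients are drawn once, before the samples.

In the first problem the forward model is linear and the net benefit is rough.

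\begin{problem}[rough net benefit]\label{prob:1}
Let $k=K$, $r=1$, $\Phi(\theta)=L\theta$ and $p=\lfloor\min\{L^2,K\}/32\rfloor$. Under the alternative, $X=\one\{G_p(\theta/\|\theta\|)>0\}$. Under the null, $X$ is an independent fair bit.
\end{problem}

The second problem uses the stability of real phase retrieval \cite{BCMN}. There are an absolute integer $C_0$ and an absolute constant $c_0>0$ such that, for every large $k$, some $A\in\R^{C_0k\times k}$ of operator norm at most $1$ satisfies
\begin{equation}\label{eq:phase}
\bigl\||Ax|-|Ax'|\bigr\|\ge c_0\min\{\|x-x'\|,\|x+x'\|\}\qquad(x,x'\in\R^k).
\end{equation}
Here absolute values are taken entrywise. Put $C_3=32\sqrt{C_0}/c_0$.

\begin{problem}[hidden sign]\label{prob:2}
Let $r=k=\lfloor K/(C_0+1)\rfloor$. For $\theta\in\R^k$, write $\bar\theta=\theta/\max\{\|\theta\|,\sqrt k/2\}$. Let $p$ be the largest odd integer not exceeding $L^2\log k/(8C_3^2)$. Under the alternative,
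\[
\Phi(\theta)=\Bigl(\frac L2|A\theta|,\ k^{-1/4}G_p(\bar\theta)\Bigr).
\]
Under the null, $G_p$ is replaced by $G_{p+1}$. In both cases $X=\one\{\langle b,\theta\rangle>0\}$, where $b\sim\mathrm N(0,\mathrm{Id}_k)$ is drawn once. Unused inputs and zero outputs are appended to make both dimensions equal to $K$.
\end{problem}

In Problem~\ref{prob:2}, the first block of $Y$ approximately reveals $\theta$ up to sign. The second block reveals the sign under the alternative but not under the null. Yet in a sample of moderate size it looks like noise in both cases.

\subsection{Results and discussion}

\begin{theorem}\label{thm:lower}
Let $n=K$, $J=1$ and $f(x)=\max\{x,1-x\}$. There are absolute constants $c,L_0,K_0>0$ such that
\begin{enumerate}
\item $N^*(1/20)\ge c\exp(c\min\{L^2,K\})$ for all $K\ge1$ and $L\ge1$;
\item $N^*(1/20)\ge\exp(cL^2\log^2K)$ whenever $K\ge K_0$ and $L_0\le L\le K^{1/20}$.
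\end{enumerate}
Both bounds remain valid if each sample also reveals $\theta$ and $\Phi(\theta)$.
\end{theorem}

\begin{lemma}\label{lem:noise}
Let $x_1,\dots,x_N$ be independent uniform points on the unit sphere of $\R^k$, and let $\Gamma_1,\dots,\Gamma_N$ be independent standard Gaussian vectors in $\R^r$, independent of the points. The laws of $(x_i,G_p(x_i))_{i\le N}$ and $(x_i,\Gamma_i)_{i\le N}$ are at total variation distance at most $2N\sqrt r\,(2p/k)^{p/2}$.
\end{lemma}

\begin{proof}
Given the points, each component of $(G_p(x_i))_{i\le N}$ has covariance $\mathrm{Id}_N+B$, where $B_{ii}=0$ and $B_{ij}=\langle x_i,x_j\rangle^p$ for $i\ne j$. Suppose that the Frobenius norm $\|B\|$ is at most $1/2$. Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$, the Kullback--Leibler divergence from the standard Gaussian law is at most $r\|B\|^2/2$. By Pinsker's inequality, the conditional total variation distance is at most $2\sqrt r\,\|B\|$. This bound is trivial when $\|B\|>1/2$. It remains to take expectations and use
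\[
\E\langle x_1,x_2\rangle^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{k+2j}\le\Bigl(\frac{2p}{k}\Bigr)^p. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under both nulls we have $I=1/2$. For Problem~\ref{prob:2}, this holds because $\Phi$ is even, while $\theta\mapsto-\theta$ exchanges the two values of $X$ almost surely.

Suppose that an estimator has MSE at most $1/400$ on the class. We may clip it to $[1/2,1]$. Let $\pi$ bound, under each hypothesis, the probability that $\Phi$ is not $L$-Lipschitz. Let $\Delta$ be the total variation distance between the two laws of the whole sample, including the values of $\theta$ and $\Phi(\theta)$. Under each hypothesis, the averages of $\hat I$ and $I$ differ by at most $1/20+\pi/2$. The two averages of $\hat I$ differ by at most $\Delta/2$. Therefore
\begin{equation}\label{eq:test}
\E_{\mathrm{alt}}I-\frac12\le\frac1{10}+\pi+\frac\Delta2 .
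\end{equation}
We use two elementary facts. Jointly Gaussian standard variables with correlation $q$ have different signs with probability at most $\sqrt{(1-q)/2}$. For nonzero vectors, $\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|x\|$.

\underline{The first bound:}
Consider Problem~\ref{prob:1}. We may assume that $p\ge1$, so that $K\ge32$. The cosine $q$ of the angle between $\theta$ and $Y$ satisfies
\[
\E(1-q)\le\frac2{L^2}\,\E\frac{\|Z\|^2}{\|\theta\|^2}=\frac{2K}{L^2(K-2)}\le\frac4{L^2}.
\]
Under the alternative, guess $X$ by $\one\{G_p(Y/\|Y\|)>0\}$. Since $1-q^p\le p(1-q)$, the average error probability is at most $\sqrt{2p/L^2}\le1/4$. Hence $\E_{\mathrm{alt}}I\ge3/4$. Here $\pi=0$, and Lemma~\ref{lem:noise} gives $\Delta\le2N4^{-p}$. By \eqref{eq:test}, $N\ge\frac3{20}4^p$.

\underline{The second bound:}
Consider Problem~\ref{prob:2}, with $L_0=\max\{1,2C_3\}$. All $o(1)$ terms below refer to $K\to\infty$, uniformly in $L_0\le L\le K^{1/20}$. Note that $p$ is of order $L^2\log K$, so $p\to\infty$ and $p=O(K^{1/10}\log K)$.

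We first check the Lipschitz condition. Let $\Lambda$ be the supremum, over unit vectors, of the $(p+1)$-linear form defined by $(T_1,\dots,T_k)$. A net of mesh $1/(2p+2)$ on each sphere has at most $(5p+5)^k$ points, and $\Lambda$ is at most twice the maximum over the product of these nets. Thus $\E\Lambda=O(p\sqrt k)$. The map $G_p$ is $p\Lambda$-Lipschitz on the unit ball, and $\theta\mapsto\bar\theta$ is $(2/\sqrt k)$-Lipschitz. The second block of $\Phi$ therefore has expected Lipschitz constant $O(p^2k^{-1/4})=o(1)$. The same holds with $p+1$ in place of $p$. As the first block is $(L/2)$-Lipschitz, we get $\pi=o(1)$.

Next we construct a guess under the alternative. Let $Y',Y''$ be the two blocks of $Y$, and let $Z'$ be the noise in the first. Let $\hat\theta$ minimize $\|Y'-\frac L2|Ax|\|$ over $x$. By \eqref{eq:phase}, there is a sign $s$ with $\|s\hat\theta-\theta\|\le4\|Z'\|/(c_0L)$. With probability $1-o(1)$, we have $\|Z'\|\le2\sqrt{C_0k}$ and $\|\theta\|\ge\sqrt k/2$. On this event $\hat\theta\ne0$, and $\hat x=\hat\theta/\|\hat\theta\|$ satisfies $\|s\hat x-\bar\theta\|\le C_3/L$. Consequently,
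\[
q:=\langle s\hat x,\bar\theta\rangle\ge1-\frac{C_3^2}{2L^2}\ge e^{-C_3^2/L^2},\qquad q^p\ge k^{-1/8}.
\]
Condition on $(\theta,Z')$ in this event. Since $G_p$ is independent of $(\theta,Z')$, the statistic $\langle Y'',G_p(\hat x)\rangle$ is a sum of $k$ i.i.d.\ terms. Each has second moment at most $4$ and, because $p$ is odd, mean $s\,k^{-1/4}q^p$. The sum has mean of absolute value at least $k^{5/8}$ and variance at most $4k$. By Chebyshev's inequality, its sign $\hat s$ equals $s$ with probability $1-o(1)$.

Averaging over $b$, the guess $\one\{\langle b,\hat s\hat x\rangle>0\}$ is wrong with probability at most $C_3/(2L)+o(1)\le1/4+o(1)$. For fixed $G_p$ and $b$, this guess is a function of $Y$. Hence $\E_{\mathrm{alt}}I\ge3/4-o(1)$.

Finally, suppose that $N\le k^{p/8}$. All sampled parameters have norm at least $\sqrt k/2$, except with probability at most $Ne^{-ck}=o(1)$. Their norms are independent of their directions. Apply Lemma~\ref{lem:noise} with degrees $p$ and $p+1$. Since $2(p+1)/k\le k^{-1/2}$ for large $K$,
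\[
\Delta\le4Nk^{1/2-p/4}+o(1)=o(1).
\]
This contradicts \eqref{eq:test} for large $K$. Therefore $N^*(1/20)>k^{p/8}\ge\exp(cL^2\log^2K)$.
\end{proof}

Let us compare the two theorems. In the setting of Theorem~\ref{thm:lower}, applying both binomial estimates to \eqref{eq:N} gives, for all $K$ and $L\ge1$,
\[
c\min\{L^2,K\}-C\ \le\ \log N^*(1/20)\ \le\ C\min\{L^2,K\}\log^4(3KL).
\]
Exponential growth in $K$ is therefore unavoidable once $L^2$ is of order $K$, and it is absent when $L^2=o(K/\log^4K)$. Since reducing the noise level amounts to increasing $L$, the noise in \eqref{eq:model} cannot be dispensed with. Problem~\ref{prob:2} shows in addition that superpolynomial growth can be caused by the unknown forward model alone, as its net benefit is simply the indicator of a half-space.

\section{Concluding Remarks}

We have shown that inner conditional sampling is not needed to avoid an exponential sample size, provided that the outer variable is a Lipschitz function of Gaussian inputs observed in Gaussian noise. For a fixed Lipschitz constant, quasi-polynomially many joint samples suffice for the EVSI, for other nested expectations with Lipschitz $f$, and for the expected information gain. For the EVSI, polynomially many samples do not suffice once that constant is large.

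Three questions remain. For $n=K$, large fixed $L$ and fixed accuracy, our bounds place $\log N^*$ between the orders $\log^2K$ and $\log^4K$, and we do not know the correct power. We also do not know whether a logarithmic Sobolev inequality for the signal could replace its representation as a Lipschitz image of a Gaussian vector. Finally, Algorithm~\ref{alg} is not a practical method. Lemma~\ref{lem:poly} shows that low-degree polynomial regression has small approximation error for weak signals, and it would be useful to identify strong-signal models in which a comparable sample size can be achieved with feasible post-processing.

\end{document}
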